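\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\dto}{\xrightarrow{d}}
\DeclareMathOperator{\cov}{cov}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\begin{document}

\title{An elementary proof of the central limit theorem for\\ composite functionals with smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
Chen, Dentcheva, Lin, and Stock stated a central limit theorem for nested expectations in which each layer is estimated, from one sample, by an empirical or a smoothed empirical measure. Their proof uses entropy bounds, a Donsker theorem for smoothed empirical processes, and the functional delta method. We give a proof in three short steps: a variance bound, a finite cover of a Euclidean ball, and an induction ending with the classical central limit theorem. It treats scalar and vector-valued functionals at once. We also show, by a counterexample, that the statement as printed is false, so that a hypothesis on the smoothed layers has to be added. The one we add follows from the functional limit theorem on which the original proof relies, and it holds automatically under the authors' verifiable conditions, including those for kernel estimators.

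\medskip
\noindent\textbf{Keywords} composite risk functional, smoothed estimator, central limit theorem

\section{Introduction}

Many measures of risk depend nonlinearly on the distribution of the loss, because one expected value enters the integrand of another. Their estimation leads to functionals of the form
\begin{equation}\label{rho}
\varrho[X]=\Eb\Big[f_1\Big(\Eb\big[f_2\big(\cdots\Eb[f_k(\Eb[f_{k+1}(X)],X)]\cdots,X\big)\big],X\Big)\Big].
\end{equation}
Here $X$ has law $P$ and values in $\Xc\subseteq\Rb^m$. The functions $f_j:\Rb^{m_j}\times\Rb^m\to\Rb^{m_{j-1}}$, $j\le k$, and $f_{k+1}:\Rb^m\to\Rb^{m_k}$ are measurable and $P$-integrable in $x$, and $f_1,\dots,f_k$ are continuous in the first argument. When one sample is used in all layers, each estimated function is evaluated at a point that depends on the same data. This dependence is the main obstacle to a central limit theorem.

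Dentcheva, Penev, and Ruszczy\'nski \cite[Theorem 2.2]{DPR} dealt with it for empirical estimators. They apply the Donsker theorem for Lipschitz classes, differentiate the composition operator on a space of continuous functions, and invoke the infinite-dimensional delta method. Smoothed estimators of \eqref{rho} were studied in \cite{DLP}. Chen, Dentcheva, Lin, and Stock \cite[Theorems 3.1 and 4.1]{CDLS} extended the central limit theorem to mixtures of empirical and smoothed layers and to vector-valued functionals. They follow the route of \cite{DPR}, adding entropy estimates and a theorem of Rost \cite{Rost}. We know of no other proof. All references to \cite{CDLS} and \cite{DPR} are to the arXiv versions.

Our purpose is to show that no limit theorem in a function space is needed. The input to each layer is within $O_P(n^{-1/2})$ of a fixed point. On that scale, it suffices to examine the estimated function at finitely many deterministic points, and there a variance calculation applies.

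The statement needs one correction. Conditions (a1)--(a5) of \cite[Theorem 3.1]{CDLS} bound the Lipschitz modulus of $f_j(\cdot,x)$ under $P$, but not under the smoothed law. We show that they do not imply the conclusion, even for a smooth bounded outer function and a kernel estimator. We therefore prove the theorem with one further condition, (a6) below. It is void if no layer other than the innermost is smoothed. It follows from the hypotheses of \cite[Theorems 3.3 and 3.4]{CDLS}. It also follows from the functional limit theorem asserted in the proof of \cite[Theorem 3.1]{CDLS}, so our result covers every case in which that proof is valid. The separate theorem on optimal values, \cite[Theorem 4.3]{CDLS}, is not considered here.

The tools are standard. The closest antecedent is \cite[Theorem 2.3]{VW}, where van der Vaart and Wellner handle an estimated parameter by rescaling it by $\sqrt n$ and taking a finite cover. The passage from pointwise to uniform convergence under a stochastic Lipschitz bound appears in Newey \cite{Newey}. Glynn et al.\ \cite{Glynn} give a simple proof of a central limit theorem for an estimated function at an estimated point. Our contributions are the use of this localization for nested and smoothed estimators, and the counterexample. None of the results just cited is used in our proofs.

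Section~\ref{s:framework} fixes the notation and the assumptions. Section~\ref{s:clt} contains the theorem, its proof, and sufficient conditions, and Section~\ref{s:vector} applies it to several functionals jointly. The counterexample is in Section~\ref{s:example}, and Section~\ref{s:conclusions} concludes.

\section{Framework and Preliminaries}\label{s:framework}

We write $Qg=\int g\,dQ$, and $\|\cdot\|$ is the Euclidean norm. The empirical measure of independent copies $X_1,\dots,X_n$ of $X$ is $P_n$. To treat all layers alike, we give $f_{k+1}$ an idle first argument in $I_{k+1}=\Rb^0=\{0\}$. Set
\[
\bar f_j(\eta)=Pf_j(\eta,\cdot),\qquad \bar\eta_{k+2}=0,\qquad \bar\eta_j=\bar f_j(\bar\eta_{j+1}),\quad j=k+1,\dots,1,
\]
so that $\varrho[X]=\bar\eta_1$. For $j\le k$, let $I_j\subset\Rb^{m_j}$ be a compact convex set with $\bar\eta_{j+1}$ in its interior.

The smoothing measures $\mu_n$ are finite, possibly signed, Borel measures on $\Rb^m$ with $\mu_n(\Rb^m)=1$ and total variation measure $|\mu_n|$. A kernel $K$ with bandwidth $h_n$ corresponds to $\mu_n(dy)=h_n^{-m}K(y/h_n)\,dy$. Fix a set $J\subseteq\{1,\dots,k+1\}$. In layer $j$, the measure $P$ is replaced by $P_n*\mu_n$ if $j\in J$ and by $P_n$ otherwise. Define
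\[
s_{n,j}(\eta,x)=\int\big[f_j(\eta,x+y)-f_j(\eta,x)\big]\,\mu_n(dy)\quad\text{for } j\in J,\qquad s_{n,j}=0\quad\text{for } j\notin J.
\]
The estimator of $\bar f_j$ is then
\begin{equation}\label{fhat}
\hat f_{n,j}(\eta)=P_nf_j(\eta,\cdot)+P_ns_{n,j}(\eta,\cdot),
\end{equation}
and the mixed estimator of \eqref{rho} is $\varrho_\mu^{(n,J)}[X]=\hat\eta_{n,1}$, where
\[
\hat\eta_{n,k+2}=0,\qquad \hat\eta_{n,j}=\hat f_{n,j}(\hat\eta_{n,j+1}),\quad j=k+1,\dots,1.
\]

Let $F_j(x)=\sup_{\eta\in I_j}\|f_j(\eta,x)\|$. In this notation, the hypotheses of \cite[Theorem 3.1]{CDLS} are as follows, except that \cite{CDLS} requires square integrability in the second part of (a2) as well.
\begin{itemize}
\item[(a1)] $\mu_n\to\delta_0$ weakly.
\item[(a2)] $PF_j^2<\infty$ for every $j$, and $F_j(x+\cdot)$ is $|\mu_n|$-integrable for all $j\in J$, $x\in\Xc$, and $n$.
\item[(a3)] For every $j$ there is a nonnegative $\tilde F_j\in\Lc_2(P)$ with
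\[
\|f_j(\eta,x)-f_j(\eta',x)\|\le\tilde F_j(x)\|\eta-\eta'\|,\qquad \eta,\eta'\in I_j,\ x\in\Xc.
\]
\item[(a4)] For $j\in J$,
\[
\sup_{\eta\in I_j}P\|s_{n,j}(\eta,\cdot)\|^2\to0\qquad\text{and}\qquad \sup_{\eta\in I_j}\sqrt n\,\|Ps_{n,j}(\eta,\cdot)\|\to0 .
\]
\item[(a5)] For $x\in\Xc$, each $f_j(\cdot,x)$ has Hadamard directional derivatives $f_j'(\eta,x;v)$. They are $\mu_n$-integrable when $j\in J$.
\end{itemize}
By (a2) and dominated convergence, $\hat f_{n,j}$ is defined and continuous on $I_j$, so the suprema below are measurable. If its defining integral fails to exist at a point outside $I_j$, we give it the value $0$ there. The condition that we add is the following.
\begin{itemize}
\item[(a6)] For every $j\in J$ with $j\le k$ and every $r>0$, there are nonnegative random variables $A_n=O_P(1)$ and $b_n=o_P(1)$ such that, for large $n$ and all $\|v\|,\|w\|\le r$,
\begin{equation}\label{lip}
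\sqrt n\,\Big\|\hat f_{n,j}\Big(\bar\eta_{j+1}+\frac{v}{\sqrt n}\Big)-\hat f_{n,j}\Big(\bar\eta_{j+1}+\frac{w}{\sqrt n}\Big)\Big\|\le A_n\|v-w\|+b_n .
\end{equation}
\end{itemize}
For instance, (a6) holds when the Lipschitz moduli have bounded means under $P*|\mu_n|$; see Theorem~\ref{t:sufficient}.

It remains to describe the limit. Put
\[
D_j(v)=\int f_j'(\bar\eta_{j+1},x;v)\,P(dx).
\]
Passing to the limit in difference quotients, we see from (a3) that $v\mapsto f_j'(\bar\eta_{j+1},x;v)$ is Lipschitz with constant $\tilde F_j(x)$ and vanishes at $0$. Hence $D_j$ is well defined and Lipschitz with constant $P\tilde F_j$. For $z=(z_1,\dots,z_{k+1})$ with $z_j\in\Rb^{m_{j-1}}$, define the continuous maps
\begin{equation}\label{xi}
\xi_{k+2}(z)=0,\qquad \xi_j(z)=z_j+D_j\big(\xi_{j+1}(z)\big),\quad j=k+1,\dots,1.
\end{equation}
Let $G=(G_1,\dots,G_{k+1})$ be the centered Gaussian process with
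\[
\cov\big[G_i(\eta),G_j(\eta')\big]=\int\big[f_i(\eta,x)-\bar f_i(\eta)\big]\big[f_j(\eta',x)-\bar f_j(\eta')\big]^\top P(dx),\qquad \eta\in I_i,\ \eta'\in I_j.
\]
The limit denoted by $\xi_1(G)$ in \cite{CDLS} is exactly $\xi_1(Z)$, where $Z$ is the normal vector with blocks $G_j(\bar\eta_{j+1})$. Its sample counterpart $Z_n$ has blocks
\[
Z_{n,j}=\sqrt n\,\big[P_nf_j(\bar\eta_{j+1},\cdot)-\bar\eta_j\big].
\]
By (a2) and the multivariate central limit theorem, $Z_n\dto Z$.

\section{Central limit theorem for mixed estimators}\label{s:clt}

\subsection{The theorem and its proof}

\begin{theorem}\label{t:main}
Let $J\subseteq\{1,\dots,k+1\}$ and $m_0\ge1$ be arbitrary, and assume (a2)--(a6). Then
\[
\sqrt n\,\big(\varrho_\mu^{(n,J)}[X]-\varrho[X]\big)=\xi_1(Z_n)+o_P(1)\dto\xi_1(Z).
\]
\end{theorem}

\begin{proof}
For $v$ such that $\bar\eta_{j+1}+v/\sqrt n\in I_j$, define the remainder
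\begin{equation}\label{rem}
R_{n,j}(v)=\sqrt n\,\Big[\hat f_{n,j}\Big(\bar\eta_{j+1}+\frac{v}{\sqrt n}\Big)-\bar\eta_j\Big]-Z_{n,j}-D_j(v).
\end{equation}
Its domain contains any given ball once $n$ is large.

\emph{Step 1: a fixed point.} Fix $j$ and $v$, and write
\[
a_n=\bar\eta_{j+1}+v/\sqrt n,\qquad s_n=s_{n,j}(a_n,\cdot),\qquad \Delta_n=\sqrt n\,\big[f_j(a_n,\cdot)-f_j(\bar\eta_{j+1},\cdot)\big].
\]
By \eqref{fhat}, $R_{n,j}(v)=P_n(\sqrt n\,s_n+\Delta_n)-D_j(v)$. By (a3), $\|\Delta_n\|\le\|v\|\tilde F_j$, so (a5) and dominated convergence give $P\Delta_n\to D_j(v)$. Adding the squared bias and the variance of a sample mean, and using (a4), we obtain
\[
\Eb\|R_{n,j}(v)\|^2\le\big\|\sqrt n\,Ps_n+P\Delta_n-D_j(v)\big\|^2+2P\|s_n\|^2+\frac2n\|v\|^2P\tilde F_j^2\longrightarrow0 .
\]

\emph{Step 2: a ball.} Fix $j$ and $r>0$. Inequality \eqref{lip} is available in every layer: it is trivial for $j=k+1$, and for $j\notin J$ it follows from (a3) with $A_n=P_n\tilde F_j$ and $b_n=0$. If $T$ is a finite $\delta$-net in the ball $\{\|v\|\le r\}$, then for large $n$
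\[
\sup_{\|v\|\le r}\|R_{n,j}(v)\|\le\max_{w\in T}\|R_{n,j}(w)\|+\delta\,(A_n+P\tilde F_j)+b_n .
\]
Given $\varepsilon>0$, choose $\delta$ so that the middle term exceeds $\varepsilon$ with probability at most $\varepsilon$ for all large $n$. The first term is $o_P(1)$ by Step 1, and so is $b_n$. Therefore
\begin{equation}\label{unif}
\sup_{\|v\|\le r}\|R_{n,j}(v)\|=o_P(1)\qquad\text{for every } r>0.
\end{equation}

\emph{Step 3: induction over the layers.} Put $V_{n,j}=\sqrt n\,(\hat\eta_{n,j}-\bar\eta_j)$. We claim that $V_{n,j}=\xi_j(Z_n)+o_P(1)$. This is trivial for $j=k+2$. If it holds for $j+1$, then $V_{n,j+1}=O_P(1)$. Hence $\hat\eta_{n,j+1}\in I_j$ with probability tending to one, and $R_{n,j}(V_{n,j+1})=o_P(1)$ by \eqref{unif}. Substituting $v=V_{n,j+1}$ in \eqref{rem} and using that $D_j$ is Lipschitz, we get
\[
V_{n,j}=Z_{n,j}+D_j(V_{n,j+1})+o_P(1)=\xi_j(Z_n)+o_P(1).
\]
The case $j=1$ is the asserted expansion. The convergence follows because $Z_n\dto Z$ and $\xi_1$ is continuous.
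\end{proof}

The proof uses neither (a1) nor the integrability in (a5), and it needs the directional derivatives only at $\bar\eta_{j+1}$. It also allows random $\mu_n$ independent of the sample, with (a4) holding in probability: one takes the expectation in Step 1 conditionally on $\mu_n$.

\subsection{Sufficient conditions and kernel estimators}

We give three ways to verify (a6). The first is a moment bound. The second is the hypothesis of \cite[Theorem 3.3]{CDLS}, written with $|\mu_n|$ to allow signed measures. The third is the functional limit theorem on which the proof of \cite[Theorem 3.1]{CDLS} relies.

\begin{theorem}\label{t:sufficient}
Assume (a2) and (a3), and let $j\in J$. Each of the following implies (a6) for layer $j$, and (ii) also implies (a4) for that layer.
\begin{itemize}
\item[(i)] The inequality in (a3) holds for all $x\in\Rb^m$, and $\sup_n(P*|\mu_n|)\tilde F_j<\infty$.
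\item[(ii)] For some $p\ge1$ and $C>0$, we have $\Eb\|X\|^{2(p-1)}<\infty$,
\begin{equation}\label{growth}
\|f_j(\eta,x+y)-f_j(\eta,x)\|\le C\max\big(1,\|x\|^{p-1},\|y\|^{p-1}\big)\|y\|
\end{equation}
for all $\eta\in I_j$, $x\in\Xc$, $y\in\Rb^m$, and $\gamma_n:=\int\max(\|y\|,\|y\|^p)\,|\mu_n|(dy)=o(n^{-1/2})$.
\item[(iii)] The process $Y_n=\sqrt n\,(\hat f_{n,j}-\bar f_j)$ converges in distribution in the space of continuous functions on $I_j$ with the supremum norm.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $A_n=(P_n*|\mu_n|)\tilde F_j$ and $b_n=0$. The means of the $A_n$ are bounded, so $A_n=O_P(1)$.

(ii) Let $g(x)=C(1+\|x\|^{p-1})$, which belongs to $\Lc_2(P)$. Integrating \eqref{growth} gives $\|s_{n,j}(\eta,x)\|\le\gamma_ng(x)$ for all $\eta\in I_j$, and (a4) follows. By \eqref{fhat}, inequality \eqref{lip} holds with $A_n=P_n\tilde F_j$ and $b_n=2\sqrt n\,\gamma_nP_ng$.

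(iii) Let $Y$ be the limit, and let $\omega(\cdot,\delta)$ denote the modulus of continuity. Inequality \eqref{lip} holds with $A_n=P\tilde F_j$ and $b_n=\omega(Y_n,2r/\sqrt n)$. For all $\varepsilon,\delta>0$, the portmanteau theorem gives $\limsup_n\Pb(b_n\ge\varepsilon)\le\Pb(\omega(Y,\delta)\ge\varepsilon)$. The right-hand side tends to zero as $\delta\downarrow0$.
\end{proof}

In particular, the kernel theorem \cite[Theorem 3.4]{CDLS} does not need (a6) as a hypothesis. Symmetry of the kernel is not needed either.

\begin{corollary}\label{c:kernel}
Assume (a3), (a5), and $PF_j^2<\infty$ for all $j$. Suppose that $\Eb\|X\|^{2(p-1)}<\infty$ and that \eqref{growth} holds for all $j\in J$. If $K$ is a probability density with finite $p$-th moment and $nh_n^2\to0$, then the conclusion of Theorem~\ref{t:main} holds for the kernel estimator.
\end{corollary}

\begin{proof}
Inequality \eqref{growth} and the moment of $K$ give the second part of (a2). Once $h_n\le1$, we have $\gamma_n\le h_n\int(\|z\|+\|z\|^p)K(z)\,dz=o(n^{-1/2})$. Theorem~\ref{t:sufficient}(ii) now gives (a4) and (a6).
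\end{proof}

For example, the mean--semideviation $\Eb[X]+\kappa\big(\Eb[(\Eb[X]-X)_+^p]\big)^{1/p}$, $p\ge1$, corresponds to
\[
f_1(\eta,x)=x+\kappa|\eta|^{1/p},\qquad f_2(\eta,x)=(\eta-x)_+^p,\qquad f_3(x)=x.
\]
Let $X$ be nondegenerate with $\Eb|X|^{2p}<\infty$. Then $\bar\eta_2>0$, so we may take $I_1\subset(0,\infty)$, where $f_1$ is smooth, and $I_2=[-c,c]$ with $c>|\Eb[X]|$. Condition (a3) holds with $\tilde F_1$ constant and $\tilde F_2(x)=p(c+|x|)^{p-1}$. For $f_2$, the left-hand side of \eqref{growth} is at most $p(c+|x|+|y|)^{p-1}|y|$, and for $f_1$ and $f_3$ it equals $|y|$. Thus Corollary~\ref{c:kernel} applies for every $J$.

\section{Vector-valued composite functionals}\label{s:vector}

The setting of \cite[Theorem 4.1]{CDLS} consists of scalar functionals $\varrho_1[X^1],\dots,\varrho_\ell[X^\ell]$ of possibly dependent random vectors. As observed there, one can equalize their depths with identity layers and stack the functions in each layer. This produces one functional \eqref{rho} of $X=(X^1,\dots,X^\ell)$ with $m_0=\ell$, to which Theorem~\ref{t:main} applies directly.

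\begin{corollary}
Suppose that the stacked functions $f_j$ satisfy (a2)--(a6), or the hypotheses of Corollary~\ref{c:kernel}. Then the vector of the $\ell$ estimation errors, multiplied by $\sqrt n$, converges in distribution to $\xi_1(Z)$. If each $f_j(\cdot,x)$ is differentiable at $\bar\eta_{j+1}$, with expected Jacobian $M_j$, then the limit is $N(0,C^\top\Sigma C)$, where $\Sigma$ is the covariance matrix of $Z$ and
\[
C^\top=\big(\,\mathrm{Id}_\ell,\ M_1,\ M_1M_2,\ \dots,\ M_1\cdots M_k\,\big).
\]
\end{corollary}

\begin{proof}
The convergence is Theorem~\ref{t:main} or Corollary~\ref{c:kernel}. In the differentiable case $D_j(v)=M_jv$, and \eqref{xi} gives $\xi_1(z)=C^\top z$.
\end{proof}

\section{The need for an additional condition}\label{s:example}

Condition (a4) makes the effect of smoothing negligible at each deterministic $\eta$. It does not do so at a point that encodes the sample. In the following example the sample mean is such a point, because the observations are logarithms of primes.

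\begin{proposition}\label{p:example}
Let $k=m=m_0=m_1=1$, $\Xc=\Rb$, $J=\{1\}$, and $f_2(x)=x$. There are a random variable $X$ with all moments finite, an infinitely differentiable function $f_1:\Rb^2\to[0,1]$, a smooth symmetric compactly supported probability density $K$, and bandwidths with $nh_n^2\to0$, such that all hypotheses of \cite[Theorem 3.1]{CDLS} hold and $\xi_1(Z)=0$, but
\[
\Pb\Big(\sqrt n\,\big(\varrho_\mu^{(n,J)}[X]-\varrho[X]\big)\ge\tfrac14\Big)\to1 .
\]
\end{proposition}

\begin{proof}
\emph{Construction.} Let $q_i$ be the $i$-th prime, and let $X$ take the values $x_i=\log q_i$, with $\Pb(X\ge x_i)=i^{-1/4}$. Then $\Pb(X=x_i)\le i^{-5/4}$. Chebyshev's estimate $q_i=O(i\log i)$ shows that all moments of $X$ are finite. Take $I_1=[0,c]$ with $c>\Eb[X]$. Put $B_n=\{i:n^2\le i<16n^2\}$, and choose $h_n>0$ with
\[
h_{n+1}\le h_n/4,\qquad 6h_n<x_{i+1}-x_i\quad\text{for all } i\le16n^4 .
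\]
Let $K$ be a smooth even density supported in $\{1\le|y|\le2\}$. Let $\psi,\chi:\Rb\to[0,1]$ be smooth functions such that $\psi=1$ on $\{1\le|y|\le2\}$, $\psi=0$ outside $\{3/4<|y|<3\}$, $\chi(0)=1$, and $\chi=0$ outside $(-1/2,1/2)$. Define
\[
\varphi_{n,i}(\eta)=\sum_{l\ge1}\chi(e^{n\eta}-lq_i),\qquad
f_1(\eta,x)=\sum_{n\ge1}\sum_{i\in B_n}\varphi_{n,i}(\eta)\,\psi\Big(\frac{x-x_i}{h_n}\Big).
\]
Each $\varphi_{n,i}$ is smooth with values in $[0,1]$. The term $(n,i)$ of $f_1$ vanishes unless $x_i$ is the unique atom nearest to $x$ and $3h_n/4<|x-x_i|<3h_n$. These requirements determine $i$ and $n$, so $0\le f_1\le1$ and $f_1(\cdot,x_i)=0$ for every $i$. The sum is locally finite, since $x_i\to\infty$ and each $i$ belongs to finitely many $B_n$. Hence $f_1$ is smooth.

If $i\le16n^4$ and $h_n\le|y|\le2h_n$, then only the term $(n,i)$ can contribute to $f_1(\eta,x_i+y)$. Therefore $0\le s_{n,1}(\eta,x_i)\le1$ for all $i$, and
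\begin{equation}\label{s}
s_{n,1}(\eta,x_i)=\varphi_{n,i}(\eta)\,\mathbf 1_{B_n}(i)\qquad\text{for } i\le16n^4,\ \eta\in\Rb .
\end{equation}

\emph{The hypotheses.} Conditions (a1), (a2), and (a5) are immediate, including square integrability in (a2). Condition (a3) holds with $\tilde F_1(x)=\max_{\eta\in I_1}|\partial_\eta f_1(\eta,x)|$, which is finite everywhere and vanishes at every atom. Since $f_1(\cdot,X)=0$ almost surely, $\varrho[X]=0$ and $\xi_1(Z)=0$.

To verify (a4), fix $\eta\in I_1$. If $\varphi_{n,i}(\eta)\ne0$, then $q_i$ divides the unique integer at distance less than $1/2$ from $e^{n\eta}$. That integer lies in $[1,2e^{cn}]$, so it has at most $1+2cn$ prime divisors. Each atom with index in $B_n$ has mass at most $n^{-5/2}$, and the atoms with index above $16n^4$ have total mass at most $1/(2n)$. Thus \eqref{s} gives
\[
0\le P\big[s_{n,1}(\eta,\cdot)^2\big]\le Ps_{n,1}(\eta,\cdot)\le(1+2cn)\,n^{-5/2}+\frac1{2n}=O(1/n)
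\]
uniformly in $\eta\in I_1$, which proves (a4).

\emph{The estimator.} Here $\hat\eta_{n,2}$ is the sample mean, so $\exp(n\hat\eta_{n,2})$ is the product of the primes $e^{X_1},\dots,e^{X_n}$. Hence $\varphi_{n,i}(\hat\eta_{n,2})=1$ whenever $x_i$ occurs in the sample. Let $N_n$ be the number of observations in $\{x_i:i\in B_n\}$. By \eqref{fhat} and \eqref{s},
\[
\sqrt n\,\varrho_\mu^{(n,J)}[X]=\sqrt n\,P_ns_{n,1}(\hat\eta_{n,2},\cdot)\ge N_n/\sqrt n .
\]
The variable $N_n$ is binomial with $n$ trials and success probability $(n^2)^{-1/4}-(16n^2)^{-1/4}=1/(2\sqrt n)$. So $N_n/\sqrt n$ has mean $1/2$ and variance at most $1/(2\sqrt n)$, and it converges to $1/2$ in probability.
\end{proof}

By Theorems~\ref{t:main} and~\ref{t:sufficient}(iii), the functional limit theorem asserted in the proof of \cite[Theorem 3.1]{CDLS} fails in this example. The covering numbers in that proof are estimated at radii proportional to a norm of $\tilde F_j$, and (a1)--(a5) give no bound on $\tilde F_j$ under $P*\mu_n$.

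\section{Conclusions}\label{s:conclusions}

The limit law of a mixed estimator involves each layer at a single point, and it can be derived in finite dimensions. A variance bound and a finite net replace the entropy estimates and the Donsker theorems, and an induction replaces the functional delta method. The same argument covers vector-valued functionals and signed smoothing measures. It also shows that smoothing changes the estimator by only $o_P(n^{-1/2})$, since $\xi_1(Z_n)$ does not depend on $J$ or $\mu_n$. Some control of the smoothed layers beyond (a1)--(a5) is unavoidable, and a first-moment bound on their Lipschitz moduli is enough.

\end{document}
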